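# A FINITE-DIMENSIONAL CONE HAS A MONOTONE GEOMETRIC MEAN IF AND ONLY IF IT IS SYMMETRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone, permutation-invariant means on a proper open convex cone of finite dimension, assuming neither continuity nor invariance under automorphisms. The cone is symmetric if and only if some such mean reduces to the geometric mean on every ray. This holds if and only if some such mean is a least-squares mean for a complete length metric inducing the usual topology. On a symmetric cone with no half-line factor we determine all these metrics. For means of three or more points they are the invariant Riemannian metrics. The main tool is a regularity theorem: on a cone with no half-line factor, every monotone mean has a second-order expansion at almost every point of the diagonal.

**Key words.** geometric mean, monotonicity, convex cones, symmetric cones, length metrics, positive-definite matrices

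**AMS subject classifications.** 47A64, 26E60, 15B48, 53C35

## 1. Introduction.

Each of the three classical means of positive numbers solves a least-squares problem. If $\mathrm d(x,y)=|\phi(x)-\phi(y)|$, then

$$M(x_1,\dots,x_m)=\operatorname*{arg\,min}_{x}\sum_{k=1}^m \mathrm d(x,x_k)^2\tag{1.1}$$

is the arithmetic, geometric, or harmonic mean according as $\phi(x)$ is $x$, $\log x$, or $1/x$. All three means increase with their arguments. Of the three distances, only the logarithmic one is complete.

The geometric mean of two positive-definite matrices goes back to Pusz and Woronowicz [17]. Moakher [13] and Bhatia and Holbrook [3] extended it to several matrices by using the congruence-invariant Riemannian distance in (1.1). Monotonicity, one of the properties required of a geometric mean in [1], was established later by Lawson and Lim [10]. Their theorem holds on every symmetric, i.e., homogeneous and self-dual, cone.

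In [13] the positive numbers are viewed as a convex cone on which different metrics produce different means, and the paper ends by pointing to other symmetric spaces. However, both (1.1) and monotonicity make sense on any convex cone. Moreover, geometric means are wanted on cones that are not symmetric, such as the positive-definite Toeplitz matrices [4]. We therefore ask which cones have a monotone geometric mean, and which metrics produce one.

We answer these questions for proper cones of finite dimension, permutation-invariant means, and length metrics inducing the usual topology.

* A cone carries a complete metric with a monotone mean if and only if it is symmetric. The same cones are singled out, without any metric, by the existence of a monotone mean with $M(sx,tx)=\sqrt{st}\,x$ (Theorem 3.5).
* On a symmetric cone with no half-line factor, the complete metrics with a monotone mean are the invariant Finsler metrics when $m=2$, and the invariant Riemannian metrics when $m\ge3$ (Theorem 3.6).
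* On an indecomposable cone that is not symmetric, every metric with a monotone mean is locally isometric to a normed space (Theorem 3.9).

No smoothness, curvature bound, or group invariance is assumed.

Two earlier results are closest to these. Walsh [20] proved that a cone is symmetric if it admits an order anti-automorphism $\iota$ that is homogeneous of degree $-1$. This is a special case of Theorem 3.5, applied to the mean $\iota^{-1}(\frac12(\iota x+\iota y))$. Pálfia [16] determined which Kubo–Ando means of matrices come from smooth affine connections, and which of those connections are metric. There the cone is given, and congruence invariance and smoothness are hypotheses.

Section 2 collects the facts on cones and the analytic estimates that we need. In section 3 we show that a monotone mean determines a connection, and we derive the results above from this.

## 2. Preliminaries.

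Let $V$ be a real vector space of dimension $N\ge1$. By a *cone* we mean a nonempty open convex cone $\Omega\subset V$ whose closure $C$ contains no line. We write $x\le y$ when $y-x\in C$. We fix $e_0\in\Omega$ and use the norm

$$|z|=\min\{t\ge0:\ -te_0\le z\le te_0\},$$

for which $a\le z\le b$ implies $|z|\le\max(|a|,|b|)$. Monotone maps on open sets are locally bounded and Lebesgue measurable. The letter $c$ denotes constants that may change from line to line.

### 2.1. Cones and their automorphisms.

Let $G$ be the identity component of the group of linear automorphisms of $\Omega$, and let $\mathfrak g$ be its Lie algebra. A *contact pair* $(p,f)$ consists of a vector $p\in C$ and a linear form $f$ that is nonnegative on $C$ and vanishes at $p$. By [18], $e^{tT}C\subset C$ for all $t\ge0$ if and only if $f(Tp)\ge0$ for all contact pairs. Hence

$$\mathfrak g=\{T:\ f(Tp)=0\text{ for all contact pairs }(p,f)\}.\tag{2.1}$$

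We denote by $\mathfrak g_1$ the space of symmetric bilinear maps $\Gamma:V\times V\to V$ such that $\Gamma(u,\cdot)\in\mathfrak g$ for every $u$.

A cone is *indecomposable* if it is not linearly isomorphic to a product of two cones. Every cone can be written as $(0,\infty)^r\times\Omega'$, where $\Omega'$ is absent or has no half-line factor. We shall use two classical results.

* By Straszewicz's theorem, $C$ is the closed convex hull of its exposed rays.
* By a theorem of Noll and Schäffer [14] (see also [11]), if $\Omega$ has no half-line factor, then every monotone bijection of $\Omega$ with monotone inverse is linear. Their hypothesis is the equivalent one that each extreme ray lies in the span of the others.

**Lemma 2.1.** (i) *If a projection $\Pi$ belongs to $\mathfrak g$, then $C=\Pi C\oplus(I-\Pi)C$.*

(ii) *Let $(p_j,f_j)$, with $p_j\neq0$, be finitely many contact pairs that suffice in* (2.1). *If $\Omega$ has no half-line factor, then for all nonzero $z\in V$ and $\ell\in V^*$ there is a $j$ with $\ell(p_j)f_j(z)\ne0$.*

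*Proof.* We have $e^{t\Pi}=I-\Pi+e^t\Pi$. Letting $t\to\pm\infty$ shows that $\Pi$ and $I-\Pi$ map $C$ into itself, which gives (i).

If (ii) fails, then $T=\ell(\cdot)z$ belongs to $\mathfrak g$. If $\ell(z)=0$, then $e^{tT}x=x+t\ell(x)z$ describes a line in $C$ for some $x\in\Omega$, which is impossible. Otherwise a multiple of $T$ is a projection of rank one, and (i) produces a half-line factor. ∎

### 2.2. Symmetric cones.

The cone $\Omega$ is *symmetric* if $G$ acts transitively on it and it is self-dual for some inner product. We recall the following from [7].

For any $e\in\Omega$, the space $V$ is then a Euclidean Jordan algebra with unit $e$. The multiplication operators $L_u$ belong to $\mathfrak g$, and the maps $\exp L_u$ generate $G$. The canonical $G$-invariant Riemannian metric is complete and has nonpositive curvature. Its Levi-Civita connection is

$$\nabla_uW=\partial_uW-\Gamma^0_x(u,W),$$

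where $\Gamma^0_x\in\mathfrak g_1$ is the Jordan product with unit $x$. The geodesics through $e$ are the curves $\exp(tL_u)e$, and parallel transport along them is $\exp(tL_u)$.

We call the mean (1.1) of the canonical metric the *Riemannian mean*. It is monotone [10], and it is the unique solution $x$ of

$$\sum_{k=1}^m\exp_x^{-1}(x_k)=0.\tag{2.2}$$

Now let $\Omega$ be any cone, with open dual cone $\Omega^*$, and put $\psi(x)=\int_{\Omega^*}\exp(-f(x))\,df$. By [7, section I.3], the Hessian of $\log\psi$ is a $G$-invariant Riemannian metric. Moreover, $x\mapsto x^*=-D\log\psi(x)$ is a bijection of $\Omega$ onto $\Omega^*$, and $(gx)^*=x^*\circ g^{-1}$ for $g\in G$.

Fix $e\in\Omega$ and let $\tau$ be this Hessian at $e$. Differentiating the last identity gives $\tau(Te,v)=e^*(Tv)$ for $T\in\mathfrak g$. The case $T=I$ shows that $e^*=\tau(e,\cdot)$, so

$$\tau(Te,v)=\tau(e,Tv),\qquad T\in\mathfrak g.\tag{2.3}$$

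By (2.3) and the invariance of the Hessian, *an element $T$ of $\mathfrak g$ is skew-adjoint for $\tau$ if and only if $Te=0$.*

The following criterion is proved in the manner of Koecher and Vinberg; see [7, 19].

**Proposition 2.2.** *Let $\Gamma\in\mathfrak g_1$ and $e\in\Omega$.*

(i) *The operator $\Gamma(e,\cdot)$ is self-adjoint for $\tau$, and it vanishes only if $\Gamma=0$.*

(ii) *If $\Gamma(e,e)=e$, then $\Omega$ is symmetric.*

*Proof.* Put $L_u=\Gamma(u,\cdot)$. By (2.3),

$$\tau(L_eu,v)=\tau(L_ue,v)=\tau(e,\Gamma(u,v)),\tag{2.4}$$

which is symmetric in $u,v$. If $L_e=0$, then every $L_u$ annihilates $e$ and is skew-adjoint. The form $\tau(\Gamma(u,v),w)$ is then symmetric in $u,v$ and skew in $v,w$, hence zero. This proves (i).

If $\Gamma(e,e)=e$, then $L_e-I$ is both self-adjoint and skew-adjoint, so $L_e=I$. Thus $[L_u,L_w]e=0$, and (2.3) gives $\tau(e,L_uL_wv)=\tau(e,L_wL_uv)$. By (2.4) this reads $\tau(u,L_vw)=\tau(w,L_vu)$, so every $L_v$ is self-adjoint. For $T\in\mathfrak g$, the operator $T-L_{Te}$ annihilates $e$ and is skew-adjoint. Therefore $\mathfrak g$, and with it $G$, is closed under adjoints.

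Since $\mathfrak ge=V$, the orbit $Ge$ is open. Because $G$ acts by isometries, this orbit contains a ball of fixed radius about each of its points. It is thus closed in $\Omega$, and equals $\Omega$. Finally,

$$\Omega^*=\{\tau(e,g^{-1}\,\cdot\,):g\in G\}=\{\tau(x,\cdot):x\in\Omega\}.\qquad∎$$

### 2.3. Three estimates.

In this subsection $\Omega$ has no half-line factor, so $N\ge2$. For a $V$-valued function $u$ on an open subset of $V^m$, $m\ge1$, put

$$\mathcal Au=\big(f_j(\partial_{k,p_j}u)\big)_{j,k},$$

where $\partial_{k,p}$ is the derivative in the $k$th variable in the direction $p$.

By Lemma 2.1(ii), the symbol of $\mathcal A$ is injective. It therefore has a left inverse that is smooth away from $0$ and homogeneous of degree $-1$. The inverse Fourier transform of this left inverse is smooth away from $0$ and homogeneous of degree $1-mN$ [8, section 7.1]. Multiplying it by a cutoff equal to $1$ near $0$, we obtain a kernel $H$ for which

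$$u=H*\mathcal Au+H'*u,\tag{2.5}$$

where $H'$ is smooth. Both kernels can be supported in an arbitrarily small ball. In particular, solutions of $\mathcal Au=0$ are smooth.

The first estimate is of the pointwise type studied in [5].

**Lemma 2.3.** *Let $s\in\{\frac12,\frac32\}$. Suppose that, on a ball about $0$ in $V^m$, the function $u$ is continuous, $|u|\le a$, and the distribution $\mathcal Au$ is a function with $|\mathcal Au(h)|\le a|h|^s$. Then*

$$u(h)=P(h)+O(|h|^{s+1}),$$

*where $P$ is a polynomial of degree at most $s+\frac12$ with $\mathcal AP=0$. The estimate is uniform in $u$ when $a$ and the ball are fixed.*

*Proof.* Taylor's formula takes care of $H'*u$. In $\int H(h-b)\mathcal Au(b)\,db$, replace $H(h-b)$ by its Taylor polynomial in $h$ of degree $s+\frac12$. The integrands defining the coefficients are $O(|b|^{1/2-mN})$, so we obtain a polynomial in $h$.

On $|b|>2|h|$ the error in the integrand is $O(|h|^{s+3/2}|b|^{-1/2-mN})$, whose integral is $O(|h|^{s+1})$. On $|b|\le2|h|$ the kernel and each Taylor term separately contribute $O(|h|^{s+1})$. This gives the expansion.

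As $\varepsilon\to0$, the functions $\varepsilon^{-s-1}(u-P)(\varepsilon h)$ and $\varepsilon^{-s}(\mathcal Au)(\varepsilon h)$ remain locally bounded. Hence $\varepsilon^{-s}(\mathcal AP)(\varepsilon h)$ remains bounded as a distribution. Since $\mathcal AP$ has degree less than $s$, it vanishes. ∎

The second estimate turns integral bounds into pointwise bounds.

**Lemma 2.4.** *If $x\mapsto x+Z(x)$ is monotone on the ball $B(y,r)\subset V$, then*

$$|Z(y)|\le c\,r^{-N}\int_{B(y,r)}|Z(x)|\,dx,$$

*where $c$ does not depend on $Z$, $y$, or $r$.*

*Proof.* Suppose first that $Z$ is continuous, and scale the $p_j$ to have norm $r/(2N)$. Since $f_j(p_j)=0$, the function $t\mapsto f_j(Z(x+tp_j))$ is nondecreasing. Hence

$$|f_j(Z(x))|\le\int_{-1}^1|f_j(Z(x+tp_j))|\,dt.$$

Let $U\ne V$ be a subspace spanned by some of the $p_j$. Lemma 2.1(ii), applied to a form $\ell$ vanishing on $U$, shows that the $f_j$ with $p_j\notin U$ have no common nonzero null vector. Therefore

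$$|Z(x)|\le c\sum_{p_j\notin U}\int_{-1}^1|Z(x+tp_j)|\,dt.$$

Apply this $N$ times, starting at $x=y$, and let $U$ be each time the span of the directions already used. The result is a finite sum of multiples of averages of $|Z|$ over parallelepipeds. These lie in $B(y,r)$ and have volume at least $cr^N$. This proves the continuous case.

In general, let $\eta$ be a smooth probability density with compact support in $\Omega\cap B(0,1)$, and put $Z^\pm_\delta(x)=\int Z(x\pm\delta a)\eta(a)\,da$. Monotonicity gives

$$Z^-_\delta(y)-\delta e_0\le Z(y)\le Z^+_\delta(y)+\delta e_0.$$

Apply the continuous case to $Z_\delta^\pm$ on $B(y,r/2)$ and let $\delta\to0$. ∎

The third estimate will allow us to work with norms that have corners.

**Lemma 2.5.** *Let $F$ be convex and $a$-Lipschitz on the Euclidean space $\mathbb R^N$. Let $\operatorname{osc}(v,r)$ be the diameter of the set of all subgradients of $F$ at points within distance $r$ of $v$. Then $\int_K\operatorname{osc}(v,r)\,dv\le c_K\,ar$ for every cube $K$.*

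*Proof.* Let $b_1,\dots,b_N$ be the coordinate vectors multiplied by $2\sqrt N r$, and put

$$\sigma(v)=\sum_i\big[F(v+b_i)+F(v-b_i)-2F(v)\big].$$

Subtract from $F$ a supporting affine function at $v$. The difference lies between $0$ and $\sigma(v)$ on the convex hull of the points $v\pm b_i$, which contains the ball of radius $2r$ about $v$. Hence $\operatorname{osc}(v,r)\le2\sigma(v)/r$. Integrating the $i$th second difference along the $i$th direction leaves only boundary terms, of size at most $2a|b_i|^2$. Thus $\int_K\sigma\le c_Kar^2$. ∎

## 3. Monotone means on a convex cone.

From now on $m\ge2$.

**Definition 3.1.** *A monotone mean of $m$ points is a map $M:\Omega^m\to\Omega$ with the following properties.*

M1. *$M$ is invariant under permutations of its arguments.*

M2. *$M(x,\dots,x)=x$.*

M3. *$M(x_1,\dots,x_m)\le M(y_1,\dots,y_m)$ whenever $x_k\le y_k$ for all $k$.*

**Definition 3.2.** *A metric on $\Omega$ is admissible if it is a length metric and induces the usual topology. It has a monotone mean of $m$ points if a minimizer in* (1.1) *can be chosen for every $m$-tuple so that* M1–M3 *hold.*

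When the minimizers exist and are unique, the only requirement is M3.

### 3.1. Expansion of a monotone mean.

On a half-line, the maximum is a monotone mean, and it is nowhere differentiable on the diagonal. Without half-line factors the situation is quite different. We write $\bar x=\frac1m\sum x_k$ and $\delta=\max_k|x_k-\bar x|$.

**Theorem 3.3.** *Let $M$ be a monotone mean on a cone $\Omega$ with no half-line factor. Then*

$$M(x_1,\dots,x_m)=\bar x+O(\delta^2)\tag{3.1}$$

*as $\delta\to0$, locally uniformly in $\bar x$. Moreover, there is a locally bounded measurable map $\Gamma:\Omega\to\mathfrak g_1$ such that, at every Lebesgue point $y$ of $\Gamma$,*

$$M(x_1,\dots,x_m)=\bar x-\frac1{2m}\sum_{k=1}^m\Gamma_y(x_k-\bar x,x_k-\bar x)+o(\delta^2)\tag{3.2}$$

*as $x_1,\dots,x_m\to y$.*

*Proof.* For small $h\in V^m$, with $|h|=\max|h_k|$, put

$$Z_h(x)=M(x+h_1,\dots,x+h_m)-x-\bar h.$$

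Comparison with $x\pm|h|e_0$ gives $|Z_h(x)|\le2|h|$. Comparison with the translates of $x$ by $\pm|h-h'|e_0$, together with the continuity of translation in $L^1$, shows that $h\mapsto Z_h$ is continuous in $L^1$ on compact sets.

Let $(p,f)$ be a contact pair and $t>0$. Let $h^t$ be obtained from $h$ by adding $tp$ to $h_k$. Adding $tp$ to one argument increases $M$ by no more than adding it to all arguments. Since $f(p)=0$, it follows that

$$0\le f\big(Z_{h^t}(x)-Z_h(x)\big)\le f\big(Z_h(x+tp)-Z_h(x)\big).\tag{3.3}$$

Let $K\subset\Omega$ be compact. Choose $\omega\in C_c^\infty(\Omega)$ with $\omega\ge1_K$, and a compact neighborhood $K'\subset\Omega$ of its support. For measurable $\varphi$ with $|\varphi|\le1_K$, put $u_\varphi(h)=\int\varphi Z_h\,dx$. By (3.3), for small $t$,

$$\big|f\big(u_\varphi(h^t)-u_\varphi(h)\big)\big|\le\int\big(\omega(x-tp)-\omega(x)\big)f(Z_h(x))\,dx\le ct\int_{K'}|Z_h|\,dx.$$

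Hence $\mathcal Au_\varphi$ is a function, and

$$|\mathcal Au_\varphi(h)|\le c\int_{K'}|Z_h|\,dx,\tag{3.4}$$

with $c$ independent of $\varphi$.

We now use Lemma 2.3 twice. Each time, the polynomial $P_\varphi$ that it supplies inherits two properties of $u_\varphi$: it is invariant under permutations, and it vanishes when $h_1=\dots=h_m$.

The right-hand side of (3.4) is $O(|h|)$, so we may first take $s=\frac12$. An affine map with the two properties is zero. Thus $u_\varphi(h)=O(|h|^{3/2})$ uniformly in $\varphi$, which means that $\int_K|Z_h|=O(|h|^{3/2})$.

This holds for every compact set, so we may next take $s=\frac32$. We obtain

$$u_\varphi(h)=P_\varphi(h)+O(|h|^{5/2}),\tag{3.5}$$

uniformly in $\varphi$, with $P_\varphi$ homogeneous of degree two. Permutation invariance gives $P_\varphi(h)=\sum B(h_k,h_k)+B'(\bar h,\bar h)$ with $B,B'$ symmetric and bilinear. Vanishing on the diagonal gives $B'=-mB$. Hence

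$$P_\varphi(h)=\sum_kB(h_k-\bar h,h_k-\bar h),$$

and $\mathcal AP_\varphi=0$ says that $B\in\mathfrak g_1$.

By the uniformity in (3.5), $\varepsilon^{-2}Z_{\varepsilon h}$ converges in $L^1(K)$ as $\varepsilon\to0$. The integral of its limit against $\varphi$ is $P_\varphi(h)$. Since $B$ depends linearly on finitely many values of $P_\varphi$, there is a locally integrable $\Gamma:\Omega\to\mathfrak g_1$ with $B=-\frac1{2m}\int\varphi\,\Gamma$. Put

$$q_h(x)=\frac1{2m}\sum_k\Gamma_x(h_k-\bar h,h_k-\bar h).$$

Then (3.5) becomes

$$\int_K|Z_h+q_h|\,dx=O(|h|^{5/2}).\tag{3.6}$$

The map $x\mapsto x+Z_h(x)$ is monotone. Lemma 2.4 and (3.6) therefore give $Z_h=O(|h|^2)$ locally uniformly. This proves (3.1), and it shows that $\Gamma$ can be taken locally bounded.

Finally, let $y$ be a Lebesgue point, let $|x-y|<r$, and apply Lemma 2.4 on $B(x,r)$ to $Z_h+q_h(y)$. We get

$$|Z_h(x)+q_h(y)|\le c\,r^{-N}|h|^{5/2}+c\,|h|^2r^{-N}\int_{B(y,2r)}|\Gamma_z-\Gamma_y|\,dz.$$

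Dividing by $|h|^2$ and letting first $h\to0$ and then $r\to0$ yields (3.2). ∎

### 3.2. Metrics with a monotone mean.

We associate with $\Gamma$ the torsion-free connection $\nabla_uW=\partial_uW-\Gamma(u,W)$. Its parallel transports belong to $G$.

**Proposition 3.4.** *Let $\Omega$ have no half-line factor, and let $\mathrm d$ be an admissible metric with a monotone mean $M$. Then $\Gamma$ agrees almost everywhere with a smooth map, and $\mathrm d$ is the length metric of a continuous parallel field of norms $F_y$. Locally uniformly,*

$$\mathrm d(x,y)=F_y(y-x)+O(|y-x|^2).\tag{3.7}$$

*Furthermore, there is a smooth parallel vector field $E$ with values in $\Omega$.*

Step 1 below uses the iteration by which the logarithm of a smooth connection is recovered in [16]. Parallel norms were obtained by Ohta [15] and Lytchak [12] from maps that preserve the geodesics of a smooth Riemannian manifold. Here the connection is at first only measurable.

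*Proof. Step 1: the terminal velocity.* In a length space the infimum of $\mathrm d(z,x)^2+(m-1)\mathrm d(z,y)^2$ is $\frac{m-1}m\mathrm d(x,y)^2$. Every minimizer satisfies

$$\mathrm d(z,y)=\tfrac1m\mathrm d(x,y),\qquad \mathrm d(x,z)=\tfrac{m-1}m\mathrm d(x,y).$$

For small $w$, define $z_0=y-w$ and $z_{i+1}=M(z_i,y,\dots,y)$. By these equalities and the triangle inequality,

$$\mathrm d(z_i,y)=m^{-i}\mathrm d(z_0,y),\qquad \mathrm d(z_0,z_i)=(1-m^{-i})\,\mathrm d(z_0,y).\tag{3.8}$$

Put $w_i=m^i(y-z_i)$. By (3.1), $|w_{i+1}-w_i|\le cm^{-i}|w_i|^2$. By induction, the $w_i$ converge to a vector $\Lambda(y,w)$, and

$$|w_i-w|\le c|w|^2,\qquad|\Lambda(y,w)-w|\le c|w|^2,\tag{3.9}$$

locally uniformly in $y$. At a Lebesgue point $y$, (3.2) gives, uniformly in $i$,

$$w_{i+1}-w_i=\tfrac12(m-1)m^{-i-1}\big(\Gamma_y(w,w)+o(|w|^2)\big).$$

Summing over $i$, we find

$$\Lambda(y,w)=w+\tfrac12\Gamma_y(w,w)+o(|w|^2).\tag{3.10}$$

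*Step 2: a Lipschitz bound.* Work near the center of a compact ball in $\Omega$, whose $\mathrm d$-diameter is finite. Fix $r$ so small that $|w_i-w|\le\frac12|w|$ whenever $|w|\le r$.

Given $x,y$ with $0<|y-x|\le r$, choose $i\ge0$ so that $w=m^i(y-x)$ satisfies $r/m<|w|\le r$. By (3.8), the corresponding point $y'=z_i$ satisfies

$$|y'-x|\le\tfrac12|y-x|,\qquad \mathrm d(y',y)\le cm^{-i}\le c|y-x|.$$

Repeat this with $y'$ in place of $y$. The resulting points converge to $x$, and summation gives $\mathrm d(x,y)\le c|y-x|$.

*Step 3: the first variation.* By Kirchheim's theorem [9], a Lipschitz map from a Euclidean domain to a metric space is metrically differentiable almost everywhere. Thus for almost every $y$ there is a seminorm $F_y\le c|\cdot|$ with

$$\mathrm d(z,y)=F_y(y-z)+o(|y-z|).$$

At such a point, the first equality in (3.8) gives

$$\mathrm d(y-w,y)=F_y(\Lambda(y,w)).\tag{3.11}$$

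For almost every pair $(x,y)=(y-w,y)$, Rademacher's theorem provides a differential $\xi$ of $\mathrm d(x,\cdot)$ at $y$. The triangle inequality gives $\xi\le F_y$, and the second equality in (3.8) gives $\xi(\Lambda(y,w))=\mathrm d(x,y)$. By (3.11), $\xi$ is a subgradient of $F_y$ at $\Lambda(y,w)$, and hence at all its positive multiples.

*Step 4: the transport equation.* For functions of $(y,v)$, let $\partial_u$ and $\partial'_u$ denote the derivatives in the direction $u$ with respect to $y$ and $v$. We claim that, as distributions,

$$\partial_uF_y(v)+DF_y(v)\big[\Gamma_y(u,v)\big]=0,\tag{3.12}$$

where $DF_y$ is the differential in $v$.

Put $d_\varepsilon(y,v)=\varepsilon^{-1}\mathrm d(y-\varepsilon v,y)$ and $\Lambda_\varepsilon=\varepsilon^{-1}\Lambda(y,\varepsilon v)$. Let $\xi_\varepsilon$ be the form of Step 3 for $w=\varepsilon v$. Then $d_\varepsilon=F_y(\Lambda_\varepsilon)$, and the chain rule gives

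$$\varepsilon\,\partial_ud_\varepsilon+\partial'_ud_\varepsilon=\xi_\varepsilon(u)$$

almost everywhere. For a test function $\zeta(y,v)$ it follows that

$$-\iint d_\varepsilon\,\partial_u\zeta=\int I_\varepsilon(y)\,dy,\qquad I_\varepsilon(y)=\frac1\varepsilon\int\big[\zeta\,\xi_\varepsilon(u)+F_y(\Lambda_\varepsilon)\,\partial'_u\zeta\big]\,dv.\tag{3.13}$$

Fix $y$. Let $\Theta$ be a smooth map of $v$ that is $C^1$-close to the identity on a ball containing the support of $\zeta(y,\cdot)$, and suppose that $|\Theta-\Lambda_\varepsilon|\le r$ there. By Lemma 2.5 and a change of variables, replacing $\Lambda_\varepsilon$ by $\Theta$ and $\xi_\varepsilon$ by $DF_y\circ\Theta$ changes $I_\varepsilon(y)$ by at most $cr/\varepsilon$. Integration by parts then gives

$$I_\varepsilon(y)=\frac1\varepsilon\int\zeta\,DF_y(\Theta(v))\big[u-D\Theta(v)u\big]\,dv+O(r/\varepsilon).$$

With $\Theta(v)=v$, (3.9) shows that $I_\varepsilon$ is uniformly bounded. With $\Theta(v)=v+\frac\varepsilon2\Gamma_y(v,v)$, (3.10) allows $r=o(\varepsilon)$ for almost every $y$. Subgradients of a convex function converge at each point of differentiability, so

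$$I_\varepsilon(y)\to-\int\zeta\,DF_y(v)\big[\Gamma_y(u,v)\big]\,dv.$$

Dominated convergence in (3.13) now proves (3.12).

*Step 5: parallel transport.* By (3.12), all first derivatives of $F$ are locally bounded. We replace $F$ by its locally Lipschitz representative. Every $F_y$ is then a seminorm, and (3.7) follows from (3.9) and (3.11) by continuity.

Fix $u$. For almost every $y$, (3.12) holds at $(y+tu,v)$ for almost all $(t,v)$. Let $g(t)\in G$ solve

$$g'=\Gamma_{y+tu}(u,\cdot)\,g,\qquad g(0)=I.$$

The map $(t,v)\mapsto(t,g(t)v)$ is locally bi-Lipschitz, so the chain rule applies almost everywhere. It gives $F_{y+tu}\circ g(t)=F_y$. Passing to limits, we find for *all* $y,y'$ in a compact ball an element $g\in G$ with

$$F_{y'}\circ g=F_y,\qquad|g-I|\le c|y'-y|.\tag{3.14}$$

Thus the null spaces of the $F_y$ have constant dimension and depend on $y$ in a Lipschitz manner. If they were nonzero, some nonconstant $C^1$ curve would be tangent to them. By (3.7) it would have $\mathrm d$-length zero, which is impossible. Hence each $F_y$ is a norm. By (3.7), lengths measured with $\mathrm d$ and with $F$ agree, so $\mathrm d$ is the length metric of $F$.

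*Step 6: smoothness.* Let $E(y)\in\Omega$ be the centroid of the convex body $\{v\in C:F_y(v)\le1\}$. Whenever $g\in G$ and $F_{y'}\circ g=F_y$, we have $E(y')=gE(y)$. By Step 5, $E$ is locally Lipschitz and, almost everywhere,

$$DE(y)=\Gamma_y(E(y),\cdot)\in\mathfrak g.\tag{3.15}$$

Thus $\mathcal AE=0$, and $E$ is smooth. By Proposition 2.2(i), the linear map $B\mapsto B(E(y),\cdot)$ is injective on $\mathfrak g_1$, so it has a left inverse depending smoothly on $y$. Hence (3.15) determines a smooth representative of $\Gamma$. By continuity, $F$ and $E$ are parallel along all segments, and by approximation along all piecewise $C^1$ curves. ∎

### 3.3. Characterization of the symmetric cones.

We can now prove the main result.

**Theorem 3.5.** *For a cone $\Omega$ the following are equivalent.*

(a) *$\Omega$ is symmetric.*

(b) *For some $m\ge2$, some complete admissible metric on $\Omega$ has a monotone mean of $m$ points.*

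(c) *Some monotone mean of two points satisfies $M(sx,tx)=\sqrt{st}\,x$ for all $x\in\Omega$ and $s,t>0$.*

(d) *Some monotone mean of two points satisfies $M(sx,tx)=\frac{2st}{s+t}\,x$ for all $x\in\Omega$ and $s,t>0$.*

*Proof.* On a symmetric cone the Riemannian mean gives (b) and (c). Jordan inversion reverses the order, so $2(x^{-1}+y^{-1})^{-1}$ gives (d).

For the converses, suppose first that $\Omega$ has no half-line factor. Apply (3.2) to the pair $(1\pm\varepsilon)y$ at a Lebesgue point $y$. We find $\Gamma_y(y,y)=y$ under (c), and $\Gamma_y(y,y)=2y$ under (d). Proposition 2.2(ii), applied to $\Gamma_y$ or $\frac12\Gamma_y$, yields (a).

Assume (b), and let $E$ be the field of Proposition 3.4. Since $F_y(E(y))$ is constant and $\mathrm d$ is complete, the flow $\Phi_t$ of $E$ is defined for all real $t$. By (3.15), $D\Phi_t$ takes its values in $G$. Integration along segments shows that $\Phi_t$ and its inverse $\Phi_{-t}$ are monotone. They are linear by the theorem of Noll and Schäffer. Therefore

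$$E(x)=Tx,\qquad T\in\mathfrak g,\quad T\Omega\subset\Omega.$$

If $f$ exposes the ray through $p$, then $Tp\in C$ and $f(Tp)=0$, so $p$ is an eigenvector of $T$. By Straszewicz's theorem, $T$ is diagonalizable and $C$ is the direct sum of its intersections with the eigenspaces. The eigenvalues are positive because $T\Omega\subset\Omega$.

The connected group $G$ permutes the exposed rays continuously. It therefore preserves each eigenspace and commutes with $T$. Now (3.15) gives

$$Tu=\Gamma_x(u,Tx)=T\,\Gamma_x(u,x),$$

and hence

$$\Gamma_x(x,\cdot)=I\qquad\text{for all }x\in\Omega.\tag{3.16}$$

Proposition 2.2(ii) again yields (a).

In general, write $\Omega=(0,\infty)^r\times\Omega'$. It suffices to show that $\Omega'$, if present, inherits the hypothesis. Fix $a\in(0,\infty)^r$ and identify $\Omega'$ with the slice $\{a\}\times\Omega'$. Finitely many points of the slice have common upper and lower bounds in it, so $M$ restricts to a monotone mean on the slice.

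Under (b), the slice is closed and hence complete. For distinct $x,y$ it contains the point $M(x,y,\dots,y)$, which lies strictly between them in the metric sense. By Menger's theorem, the restricted metric is geodesic. Thus $\Omega'$ satisfies (b).

Under (c) or (d), let $s\le t$. For $\lambda\in\{s,t\}$ we have

$$\lambda\,(a/t,x)\le(a,\lambda x)\le\lambda\,(a/s,x).$$

The $\Omega'$-component of $M((a,sx),(a,tx))$ is thus bounded above and below by the required multiple of $x$. Hence $\Omega'$ satisfies the same condition as $\Omega$. ∎

### 3.4. Characterization of the Riemannian mean.

By an *invariant Finsler metric* on a symmetric cone we mean the length metric of a $G$-invariant field of norms. The norms need not be smooth or strictly convex.

**Theorem 3.6.** *Let $\Omega$ be a symmetric cone with no half-line factor, and let $\mathrm d$ be a complete admissible metric on it.*

(i) *The metric $\mathrm d$ has a monotone mean of two points if and only if it is an invariant Finsler metric. The Riemannian mean of two points is then a $\mathrm d$-midpoint.*

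(ii) *For any fixed $m\ge3$, the metric $\mathrm d$ has a monotone mean of $m$ points if and only if it is a $G$-invariant Riemannian metric. The minimizer in* (1.1) *is then unique and equals the Riemannian mean.*

*Proof.* Suppose that $\mathrm d$ has a monotone mean of $m\ge2$ points. By (3.16) and Proposition 2.2(i), $\Gamma=\Gamma^0$. The pullback of $F$ by $\exp L_u$ is parallel. It agrees with $F$ at $e$, because $\exp L_u$ is also a parallel transport starting at $e$. Hence it equals $F$. These maps generate $G$, so $F$ is invariant.

Let $m\ge3$, and consider the points $y+\varepsilon h_k$. Letting $\varepsilon\to0$ in the minimizing property, and using (3.1) and (3.7), we see that $\bar h$ minimizes $z\mapsto\sum q(z-h_k)$, where $q=F_y^2$. The function $q$ is even and convex, and $Dq(0)=0$. Taking $h=(a,b,-a-b,0,\dots,0)$ gives

$$Dq(a)+Dq(b)=Dq(a+b)$$

for almost all $(a,b)$. Differentiating in $a$ and in $b$, in the sense of distributions, we obtain $D^3q=0$. Hence $q$ is a quadratic form and $\mathrm d$ is Riemannian. (See [6] for related characterizations of inner products.)

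Conversely, let $F$ be an invariant field of norms. It is parallel for the canonical connection, and its length metric is complete. If $F$ is smooth and strongly convex, its geodesics are therefore those of the canonical connection. By the Hopf–Rinow theorem, the unique such geodesic between two points is minimizing.

A general $F_e$ is a limit of smooth strongly convex norms. These can be made invariant by averaging their squares over the compact stabilizer of $e$. Thus canonical geodesics are minimizing for $F$ as well, and they have constant $F$-speed. The Riemannian mean is consequently a monotone choice of midpoint.

Finally, an invariant Riemannian metric has the canonical connection as its Levi-Civita connection. A minimizer in (1.1) exists by completeness and satisfies (2.2). It is therefore the Riemannian mean, which is monotone. ∎

Let $\mathcal P(n)$ be the cone of real positive-definite $n\times n$ matrices, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\boldsymbol A^{-1}\boldsymbol B$.

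**Corollary 3.7.** *Let $n\ge2$. A complete admissible metric on $\mathcal P(n)$ has a monotone mean of two points if and only if*

$$\mathrm d(\boldsymbol A,\boldsymbol B)=\nu(\log\lambda_1,\dots,\log\lambda_n)$$

*for a permutation-invariant norm $\nu$ on $\mathbb R^n$. It has a monotone mean of $m\ge3$ points if and only if*

$$\mathrm d(\boldsymbol A,\boldsymbol B)^2=\alpha\sum_{i=1}^n\log^2\lambda_i+\beta\Big(\sum_{i=1}^n\log\lambda_i\Big)^2,\qquad\alpha>0,\quad\alpha+n\beta>0.$$

*In the latter case the mean of $\boldsymbol P_1,\dots,\boldsymbol P_m$ is the solution of $\sum_k\operatorname{Log}(\boldsymbol P_k^{-1}\boldsymbol P)=\boldsymbol 0$.*

*Proof.* The stabilizer of $\boldsymbol I$ in $G$ acts by conjugation with $SO(n)$. Its invariant norms are the permutation-invariant norms of the eigenvalues. The distance is the length of the canonical geodesic, which gives the first formula. The second lists the cases in which $\nu^2$ is quadratic. The last assertion is the matrix form of (2.2) found in [13]. ∎

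The metrics for which $\nu$ is a symmetric gauge function were studied by Bhatia [2].

*Remark* 3.8. Completeness cannot be dropped from Theorems 3.5 and 3.6, since a Euclidean distance gives the arithmetic mean on every cone. Half-line factors must be excluded from Theorem 3.6. Indeed, every increasing homeomorphism $\phi:(0,\infty)\to\mathbb R$ gives a complete admissible metric $|\phi(x)-\phi(y)|$ with monotone means.

### 3.5. Cones that are not symmetric.

By Theorem 3.5, an admissible metric with a monotone mean on such a cone is incomplete. If the cone is indecomposable, the metric is also flat.

**Theorem 3.9.** *Let $\Omega$ be indecomposable and not symmetric. Then every admissible metric on $\Omega$ with a monotone mean is locally isometric to a normed space.*

*Proof.* The cone has no half-line factor, so Proposition 3.4 applies. Fix $y$, put $e=E(y)$ and $L_u=\Gamma_y(u,\cdot)$, and let $\tau$ be the inner product attached to $e$ in section 2.2. Define $Q_u\in\mathfrak g_1$ by

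$$Q_u(v,\cdot)=(\partial_u\Gamma)_y(v,\cdot)-\tfrac12\big([L_u,L_v]-L_{L_uv}\big).$$

The curvature of $\nabla$ at $y$ is

$$R(u,v)=(\partial_v\Gamma)_y(u,\cdot)-(\partial_u\Gamma)_y(v,\cdot)+[L_u,L_v]=Q_v(u,\cdot)-Q_u(v,\cdot).$$

Since $E$ is parallel, $R(u,v)e=0$. Thus $B(u,v)=Q_u(v,e)$ is symmetric, and it belongs to $\mathfrak g_1$.

By Proposition 2.2(i), every $B(u,\cdot)=Q_u(e,\cdot)$ is self-adjoint. The commutator of two such operators is a skew-adjoint element of $\mathfrak g$, so it annihilates $e$. With $S=B(e,\cdot)$, this says that

$$B(u,Sv)=B(Su,v).$$

Hence $B(u,v)=0$ when $u$ and $v$ lie in different eigenspaces of $S$. If $\Pi$ is the spectral projection of $S$ for an eigenvalue $\lambda$, it follows that $B(\Pi e,\cdot)=\lambda\Pi$.

Suppose that $\lambda\ne0$. Then $\Pi\in\mathfrak g$, and Lemma 2.1(i) forces $\Pi=I$. Proposition 2.2(ii), applied to $B/\lambda$, shows that $\Omega$ is symmetric, a contradiction.

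Thus $S=0$. Two applications of Proposition 2.2(i) give first $B=0$ and then $Q_u=0$ for all $u$. The connection is therefore flat. In its local affine coordinates, the parallel norm $F$ is constant. ∎

We end with a consequence for structured matrices.

**Corollary 3.10.** *Let $\mathcal T(n)$ be the cone of real positive-definite $n\times n$ Toeplitz matrices, with the usual matrix order. If $n\ge3$, no monotone mean $M:\mathcal T(n)^2\to\mathcal T(n)$ satisfies $M(s\boldsymbol A,t\boldsymbol A)=\sqrt{st}\,\boldsymbol A$ identically, and no complete admissible metric on $\mathcal T(n)$ has a monotone mean.*

*Proof.* By Carathéodory's representation, the closure of $\mathcal T(n)$ is generated by the matrices $[\cos((i-j)\theta)]$, $0\le\theta\le\pi$. It is thus linearly isomorphic to the closed cone generated by the vectors $(1,t,\dots,t^{n-1})$, $|t|\le1$.

For $n\ge3$, the polynomial $(t-t_0)^2$ exposes the generator with parameter $t_0$. The extreme rays therefore form an arc. This set is connected, so the cone is indecomposable. The automorphism group of an indecomposable symmetric cone is transitive on its extreme rays [7], but no homeomorphism of an arc takes an endpoint to an interior point. Hence $\mathcal T(n)$ is not symmetric, and Theorem 3.5 applies. ∎

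## 4. Conclusion.

On a finite-dimensional cone with no half-line factor, a monotone mean agrees to second order, at almost every point, with the barycenter of a connection that preserves the order. If the mean is geometric on rays, or comes from a complete admissible metric, this connection forces the cone to be symmetric. The metric-based construction of [13] thus gives monotone means, for complete admissible metrics, on the symmetric cones and on no others. On $\mathcal P(n)$ with $n\ge2$, the only monotone mean of three or more matrices that arises in this way is the Riemannian mean.

The proofs use Lebesgue measure and elliptic estimates, and they do not cover cones of infinite dimension. For means that do not come from a metric, Theorem 3.3 describes only the behavior near the diagonal.
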